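# Small-size Composable Core-sets and the Communication Threshold of Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well $m$ machines, holding a random partition of $n$ items from a metric space, can choose $k$ items with a large sum of pairwise distances. We associate a geometric constant $\alpha(\mathcal X)\in[1/2,1]$ with every family $\mathcal X$ of metric spaces, and prove that it is the exact threshold for this task once $m$ and $k/m$ are large enough. The factor $\alpha(\mathcal X)-\varepsilon$ is attainable by exchanging a number of items independent of $n$. For fixed $k$ and $m$, the factor $\alpha(\mathcal X)+\varepsilon$ requires $\Omega(n)$ bits, even with unlimited interaction, computation and shared randomness.

If the distance functions of $\mathcal X$ have bounded fat-shattering dimension at every relative scale, then $\alpha(\mathcal X)-\varepsilon$ is attained in polynomial time by a randomized composable core-set of size $O(k/m)$. The hidden constant and the degree of the polynomial depend on $\mathcal X$ and $\varepsilon$. This condition holds, with threshold $1$, for Euclidean space of any dimension and for all negative-type, doubling and minor-free metrics. It also holds for $\ell_p$ with $2<p<\infty$, where the threshold is exactly $2^{2/p-1}$.

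## 1 INTRODUCTION

Search, recommendation and data summarization often call for a small subset whose members differ from one another. A standard formulation is *diversity maximization*, also called max-sum dispersion or remote-clique: choose $k$ items in a metric space so that the sum of their pairwise distances is largest. On large inputs it is commonly solved with *composable core-sets* [16, 20]. Each machine reports some of its items, and the solution is chosen from the union of the reports.

Epasto, Mirrokni and Zadimoghaddam [12] showed that the reports can be very short. Under a random partition, about $k/m$ items per machine give an approximation factor approaching $1/2$. In their experiments, small core-sets gave large speed-ups and factors above $90\%$. This raises two questions that a worst-case bound over all metrics cannot answer. What is the best factor in the space where the data actually lie? And do larger core-sets, or more general protocols, improve on small core-sets in that space? We answer both questions in the regime where $m$ and $k/m$ are large.

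### 1.1 Preliminaries

Fix a family $\mathcal X$ of metric spaces. An input is a finite set $N$ of at least $k$ *items*, located at points of one space of $\mathcal X$. Different items may share a location. We write $d$ for the distance. For vectors $\mu,\nu$ indexed by items, put
$$D(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)d(x,y),\qquad D(\mu)=D(\mu,\mu).$$
Sets and items are identified with their indicator vectors. The *mass* of a vector is the sum of its entries.

**Diversity Maximization.** Let $Div(S)=D(S)$. Let $\mathrm{OPT}(U)$ be the largest diversity of a set of at most $k$ items of $U$.

**Randomized Composable Core-sets [20].** Each item goes independently to a uniformly random machine. This gives a partition $T_1,\dots,T_m$ of $N$.

**Definition 1.** *Let* ALG *be a possibly randomized algorithm that selects at most $k'$ items of its input. It is an $a$-approximate randomized composable core-set of size $k'$ if $\mathbb E[\mathrm{OPT}(\bigcup_i\mathrm{ALG}(T_i))]\ge a\cdot\mathrm{OPT}(N)$ for every $N$.*

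**General Protocols.** In a *protocol*, the machines write on a shared board for any number of rounds, using public and private coins. The board and the public coins determine an output of at most $k$ input items. The protocol is $a$-approximate if, for every $N$, the expected diversity of the output is at least $a\cdot\mathrm{OPT}(N)$. The expectation is over the partition and the coins. Our algorithms write only items, and a machine evaluates distances only among its own items and those on the board.

**Sunflowers.** For $L\ge t\ge2$, a *$(t,L)$-sunflower* consists of pairwise disjoint sets of items $Y,H_1,\dots,H_L$ with $H_j\neq\emptyset$ and $|Y\cup H_j|=t$. We call $Y$ the *core* and the $H_j$ the *petals*. A *transversal* is a set of $t$ items of the sunflower with at most one item in each petal.

**Definition 2.** *Let $\alpha_{t,L}$ be the largest $a\le1$ such that every $(t,L)$-sunflower in a space of $\mathcal X$ has a transversal $Z$ with*
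$$Div(Z)\ge a\min_j Div(Y\cup H_j).$$
*This number is nondecreasing in $L$. Put $\alpha_t=\lim_{L\to\infty}\alpha_{t,L}$ and $\alpha=\alpha(\mathcal X)=\limsup_{t\to\infty}\alpha_t$.*

Thus $\alpha$ is the fraction of the value that can be recovered by mixing many competing solutions.

**Definition 3.** *The family $\mathcal X$ is* tame *if for every $\eta>0$ there is $J(\eta)$ with the following property. Let $B$ be a finite set of items of diameter at most $\Delta$, and let $\pi$ be a distribution on $B$. Then $B$ can be split into at most $J(\eta)$ classes so that $\mathbb E_{x\sim\pi}|d(z,x)-d(z',x)|\le\eta\Delta$ whenever $z$ and $z'$ are in the same class.*

Tameness follows from bounded fat-shattering dimension, the usual learnability condition for real-valued functions (Section 5).

### 1.2 Our Contributions

Fix $\varepsilon>0$, and suppose that $m$ and $k/m$ exceed a constant depending on $\mathcal X$ and $\varepsilon$.

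- For **every** family, a protocol attains $\alpha-\varepsilon$ while writing a number of items independent of $n$ (Theorem 9).
- For **every** family, attaining $\alpha+\varepsilon$ takes $\Omega_{k,m}(n)$ bits. The bound is $n/\mathrm{poly}(k)$ when $k/m$ is constant (Theorem 10).
- For every **tame** family, a core-set of size $O(k/m)$ attains $\alpha-\varepsilon$ (Theorem 4). The algorithm depends on the family only through numerical parameters.

Size $k/m$ is needed just for the union to contain $k$ items. In tame spaces, core-sets within a constant factor of this size therefore match every protocol with sublinear communication. This conclusion can fail without tameness (Proposition 15).

We also compute the threshold in the main cases (Theorem 12).

| Family | $\alpha$ |
|---|---|
| Negative type, including $\ell_p$ for $1\le p\le2$ in any dimension | $1$ |
| Bounded doubling dimension | $1$ |
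| Weighted graphs excluding a fixed minor | $1$ |
| Sums of a fixed number of the above metrics | $1$ |
| $\ell_p$ for $2<p<\infty$, unrestricted dimension | $2^{2/p-1}$ |
| All metrics | $1/2$ |

All rows except the last are tame. Our constants are large and in general not explicit, and we make no claim of practical speed.

The earlier core-sets for general metrics [2, 16] have size at least $k$, as do the $(1-\varepsilon)$-approximate core-sets of Ceccarello et al. [8] for doubling metrics. The small core-sets of [12] have guarantees between $1/4$ and $1/2$, and the barrier of $1/2$ quoted there assumes the Planted Clique Conjecture. Our lower bounds are unconditional. Sequential approximation schemes are known for negative-type [10] and doubling metrics [9].

Several of our tools come from earlier work. Sunflower reduction [13] is standard in kernelization. The selection probabilities of optimal items are used in [6], and our count of selected items is the sampling identity of [15]. The treatment of far items is similar to that in [9]. Section 2.4 uses the idea behind regularity lemmas for bounded VC-dimension [18]. The lower bound follows the information-complexity method of [5]. Communication under random partitions was studied in [11].

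## 2 ALGORITHMS

A machine splits its items into blocks, each containing a constant number of optimal items on average. Algorithm Kernel retains each $t$-subset of a block, or else retains part of it together with many disjoint replacements for the rest. Different blocks may retain different parts of the optimum. To reconcile them, the machine also reports items that *other* blocks would have retained.

We use Algorithm Diameter of [12] as a subroutine. It returns $\lceil k/2m\rceil$ disjoint pairs of maximum total length, or all items if there are too few. The constants $t,P,q$ are chosen below, and $s=t\cdot t!\,P^t$.

**Algorithm 1** Algorithm Kernel, on a set $B$

1. Scan the $t$-subsets $S\subseteq B$ in nonincreasing order of diversity, breaking ties by a fixed order.
2. Keep $S$ unless some $P$ previously kept sets have all their pairwise intersections equal to one set $Y\subseteq S$.
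3. Return the union $\mathcal K(B)$ of the kept sets.

**Algorithm 2** Algorithm Sunflower, on a machine with input $T$

1. Report the output of Diameter on $T$.
2. Create $g=\lfloor k/(4tqm)\rfloor$ groups of $q$ blocks each. Send every item independently to a uniformly random block.
3. Report $\mathcal K(B)$ for every block $B$.
4. For every group $G$, let $W(G)$ be the set of items $x$ in $G$ such that $x\in\mathcal K(B\cup\{x\})$ for some block $B$ of $G$. Report $W(G)$ if $|W(G)|\le1+q^2s/\varepsilon$.

**Theorem 4.** *For every tame $\mathcal X$ and $\varepsilon>0$ there is $C$ such that, for all $m$ and all $k\ge Cm$, Algorithm Sunflower with suitable parameters is an $(\alpha-\varepsilon)$-approximate randomized composable core-set of size at most $Ck/m$. For fixed $\mathcal X$ and $\varepsilon$ it runs in polynomial time, and polynomial-time post-processing achieves the same factor.*

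In all proofs we take $\varepsilon<1/10$ and allow errors $O(\varepsilon)$ with absolute constants. Rescaling $\varepsilon$ gives the stated results.

By the sunflower lemma [13], any family of more than $t!P^t$ sets of size $t$ contains $P+1$ sets with a common pairwise intersection. Kernel never keeps such a configuration. Hence $|\mathcal K(B)|\le s$, which gives the size bound. Moreover, every $t$-set $S\subseteq B$ has a *core* $Y\subseteq S\cap\mathcal K(B)$ such that either $Y=S$, or
$$\mathcal K(B)\text{ contains a sunflower with core }Y\text{ and }P\text{ petals }H,\text{ each with }Div(Y\cup H)\ge Div(S).\tag{1}$$

### 2.1 Far Items

This subsection applies to every metric. Assume $\mathrm{OPT}(N)>0$, and choose the unit of length so that $\mathrm{OPT}(N)=k^2$. Put $\Delta=36/\varepsilon$ and $\eta=\varepsilon/\Delta$, and assume $k\ge1/\eta$.

**Lemma 5.** *There is $c\in N$ for which the following holds. Put $r(x)=d(x,c)$, $I=\{x\in N:r(x)\le\Delta/2\}$, $F=N\setminus I$ and $\kappa=k-|F|$.*

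*(a) Every set of at most $k$ items has $\sum r(x)\le6k$. Consequently, deleting $x$ from such a set lowers its diversity by at most $2k(r(x)+6)$, and at most $\varepsilon k$ items have $r(x)>6/\varepsilon$.*

*(b) There is $O\subseteq I$ of size $\kappa$ with the following property. If $a\in[0,1]$, $A\subseteq I$, $(1-\varepsilon)\kappa\le|A|\le\kappa$ and $Div(A)\ge a\,Div(O)-O(\varepsilon)k^2$, then $Div(F\cup A)\ge(a-O(\varepsilon))k^2$.*

*Proof.* Write $r(A)=\sum_{x\in A}r(x)$. Let $S^*$ be an optimal $k$-set, and choose $c\in S^*$ with $r(S^*)\le k$. Let $Z$ consist of the $\lceil k/2\rceil$ items of $S^*$ nearest to $c$, so that $r(Z)\le|Z|$. For $A\subseteq N\setminus S^*$ with $|A|\le\lfloor k/2\rfloor$,
$$k^2\ge2D(A,Z)\ge2|Z|\,(r(A)-|A|).$$
Thus $r(A)\le3k/2$. Any set of at most $k$ items is covered by $S^*$ and three such sets, which proves (a).

Obtain $O$ from $S^*\cap I$ by deleting the items nearest to $c$ until $\kappa$ remain. At most $\varepsilon k$ items are deleted, each with $r\le2$. So $Div(F\cup O)\ge(1-16\varepsilon)k^2$. The triangle inequality gives
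$$D(F,A)\ge|A|\,r(F)-6k|F|,\qquad D(F,O)\le\kappa\, r(F)+6k|F|.$$
Hence $D(F,A)\ge D(F,O)-18\varepsilon k^2$. Expanding $Div(F\cup A)$ proves (b). ∎

We keep this notation through Section 3. Note that $I$ has diameter at most $\Delta$ and that $|F\cup O|=k$. Call a vector $\rho:I\to[0,1]$ *adequate* if its mass lies in $[(1-\varepsilon)\kappa,\kappa]$ and $D(\rho)\ge\alpha\,Div(O)-O(\varepsilon)k^2$.

**Lemma 6.** *Let $U\subseteq N$ be a random set containing the outputs of Diameter, and let $V\subseteq O$ be a fixed set. Suppose that each item of $V$ lies in $U$ with probability $1-O(\varepsilon)$. Suppose also that, with probability $1-O(\varepsilon)$, some adequate vector is supported on $V\cup U$. Then $\mathbb E[\mathrm{OPT}(U)]\ge(\alpha-O(\varepsilon))k^2$.*

*Proof.* Let $x\in F$. If Diameter omits $x$, then each pair it selects on that machine has an endpoint with $r>6/\varepsilon$. Otherwise, replacing an endpoint by $x$ would lengthen the pair. By Markov's inequality, $\Pr[x\notin U]\le2\varepsilon$.

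We round an adequate $\rho$ by pipage rounding [3]. The function $D(\rho)+\Delta\|\rho\|_2^2$ is convex along every transfer of mass between two coordinates. Without decreasing it, we can therefore make all coordinates but one integral, and round the last one up. This gives a set $A$ in the support of $\rho$ with $(1-\varepsilon)\kappa\le|A|\le\kappa$ and
$$Div(A)\ge D(\rho)-\Delta k\ge D(\rho)-\varepsilon k^2.$$

Apply Lemma 5(b), and then delete from $F\cup A$ the items outside $U$. The loss is at most $2k\sum_{x\in(F\cup V)\setminus U}(r(x)+6)$, whose expectation is $O(\varepsilon)k^2$. ∎

### 2.2 Frequently Selected Items

Let $U$ be the union of the reports. There are $M=mgq$ blocks in total, and each item chooses one uniformly. If $C\ge4tq$, then $4t\le k/M\le8t$. For a single block $B$, define
$$\varphi(x)=\Pr[x\in\mathcal K(B\cup\{x\})],\qquad V=\{x\in O:\varphi(x)\ge\delta\}.$$
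We take $\delta=\varepsilon\eta/8$ and $q=\lceil2/(\delta\varepsilon)\rceil$. The set $V$ does not depend on the random partition.

**Lemma 7.** *Each $x\in V$ lies in $U$ with probability at least $1-2\varepsilon$.*

*Proof.* Condition on the block of $x$. Let $B_1,\dots,B_q$ be the blocks of its group $G$, and let $f(B)$ be the indicator of $x\in\mathcal K(B\cup\{x\})$.

For an item $y\ne x$ and $i\neq j$, the indicators of $y\in B_i$ and $y\in B_j$ have correlation $-1/(M-1)$. Expand $f$ in products of the standardized indicators. This gives
$$\mathrm{Cov}(f(B_i),f(B_j))=\sum_{S\ne\emptyset}\hat f(S)^2\Big(\frac{-1}{M-1}\Big)^{|S|}\le\frac{\varphi(x)}{(M-1)^2}.$$
Since $M\ge q$, the sum $\sum_if(B_i)$ has mean $q\varphi(x)$ and variance at most $2q\varphi(x)$. By Chebyshev's inequality, $\Pr[x\notin W(G)]\le\varepsilon$.

For $y\ne x$, the event $y\in\mathcal K(B_i\cup\{y\})$ is independent of the block of $y$. Therefore
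$$\mathbb E|W(G)\setminus\{x\}|\le\sum_i\sum_{y\ne x}\frac qM\Pr[y\in\mathcal K(B_i\cup\{y\})]=q\sum_i\mathbb E|\mathcal K(B_i)\setminus\{x\}|\le q^2s.$$
So $W(G)$ is withheld with probability at most $\varepsilon$. ∎

### 2.3 Samples of the Optimum

Let $u=O/\kappa$ be the uniform distribution on $O$. Apply tameness to $I$ and $u$ with accuracy $\eta$. Choose a representative in each class, and let $\bar z$ denote the representative of $z$. Put
$$f_z(x)=\varepsilon\lfloor d(x,\bar z)/\varepsilon\rfloor,\qquad e_z(x)=|d(x,z)-f_z(x)|.$$
Then $\mathbb E_u e_z\le2\varepsilon$ for every $z\in I$.

Split $O$ into *cells* according to membership in $V$ and the values of all the $f_z$. There are at most $Q=2(1+1/\eta)^{J(\eta)}$ cells. The *profile* $[\lambda]$ of a vector $\lambda$ on $O$ lists its mass in each cell. A $t$-set $S\subseteq O$ is *typical* if $\|[S/t]-[u]\|_1\le\eta$ and every $e_z$ has average at most $3\varepsilon$ on $S$.

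**Lemma 8.** *(a) If $t$ is large in terms of $\varepsilon$ and $J$, and $\kappa\ge3t^2/\varepsilon$, then a random $t$-subset of $O$ is typical with probability at least $1-\varepsilon$.*

*(b) Let each of $\lambda,\lambda'\ge0$ be bounded coordinatewise by $u$, or by $S/t$ for some typical $S$. Let $\sigma\ge0$ be supported on $I$. If $\lambda+\sigma$ and $\lambda'+\sigma$ have mass at most $1$, then*
$$|D(\lambda+\sigma)-D(\lambda'+\sigma)|\le12\varepsilon+2\Delta\|[\lambda]-[\lambda']\|_1.$$

*Proof.* (a) Draw $t$ independent samples from $u$. They are distinct except with probability $\varepsilon/3$. The expected $\ell_1$ error of their profile is at most $\sqrt{Q/t}$.

For any $\xi>0$, apply tameness to the empirical distribution with accuracy $\xi$. It shows that the functions $e_z$ have an empirical $L_1$ cover of radius $\xi\Delta$ and size $J(\eta)J(\xi)$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected largest deviation between their empirical and true means is at most
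$$2\Delta\Big(\xi+\sqrt{2\ln(2J(\eta)J(\xi))/t}\Big).$$
Choose $\xi$ small and then $t$ large, and apply Markov's inequality to both errors.

(b) The function $f_z$ is constant on cells and takes values in $[0,\Delta]$. Hence $|D(\lambda-\lambda',z)|\le6\varepsilon+\Delta\|[\lambda]-[\lambda']\|_1$ for all $z\in I$. The difference to be bounded equals $D(\lambda-\lambda',\lambda+\lambda'+2\sigma)$, and the second argument has mass at most $2$. ∎

### 2.4 Proof of Theorem 4

Choose $t\ge2/\varepsilon$ satisfying Lemma 8(a) and $\alpha_t>\alpha-\varepsilon$. Choose $L$ with $\alpha_{t,L}\ge\alpha-\varepsilon$. Set
$$\zeta=\frac{\eta}{8L^2t^2},\qquad J'=J(\zeta/t),\qquad P=\big\lceil16t(t+1)^Q(1+J'/\zeta)\big\rceil.$$
Finally, take $C$ sufficiently large. By Lemmas 6 and 7, it suffices to find an adequate vector on $V\cup U$ with probability $1-O(\varepsilon)$.

**A common core.** In every block $B$ with $|B\cap O|\ge t$, choose a random $t$-set $S_B\subseteq B\cap O$, and let $Y_B$ be its core. Call $B$ *good* if $S_B$ exists, $S_B$ is typical, and $|\mathcal K(B)\cap(O\setminus V)|\le\eta t$.

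Each requirement fails with probability at most $\varepsilon$. The first bound follows from Chebyshev's inequality, and the second from Lemma 8(a). The third follows from $\mathbb E|\mathcal K(B)\cap(O\setminus V)|\le\delta k/M\le\varepsilon\eta t$. Thus at least half of the blocks are good with probability at least $1-6\varepsilon$. Assume that this happens.

At least $M/(2(t+1)^Q)$ good blocks have the same profile $[Y_B]$. Let $Y$ be one of their cores. Suppose first that $|Y|<t$. Collect the petals given by (1) in all these blocks. They are pairwise disjoint and lie in $U$. Discard the at most $k$ petals that meet $F\cup O$. At least $kJ'/\zeta$ remain. By Lemma 8(b), a remaining petal $H$ from block $B$ satisfies
$$D\Big(\frac{Y+H}t\Big)\ge D\Big(\frac{Y_B+H}t\Big)-12\varepsilon\ge D\Big(\frac{S_B}t\Big)-12\varepsilon\ge D(u)-26\varepsilon.\tag2$$

**Spreading a transversal.** Let $R$ be the union of the remaining petals, and let $\pi$ be uniform on $R$. Apply tameness to $I$ and the distribution $(\pi+Y)/(1+|Y|)$, with accuracy $\zeta/t$. Items $x,x'$ in the same class then satisfy
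$$\mathbb E_{y\sim\pi}|d(x,y)-d(x',y)|\le\zeta\Delta,\qquad |d(x,y)-d(x',y)|\le\zeta\Delta\quad(y\in Y).$$
For $x\in R$, let $\pi_x$ be uniform on the items of $R$ in the class of $x$. Replacing one endpoint at a time gives
$$\mathbb E_{x,y\sim\pi}|d(x,y)-D(\pi_x,\pi_y)|\le2\zeta\Delta.$$

Draw $L$ petals independently and uniformly. A random item of a random petal has distribution $\pi$. Hence each of the following fails with probability at most $1/4$:

- The $L$ petals are distinct.
- All their items lie in classes of $\pi$-mass at least $\zeta/J'$.
- All items $x,y$ from different draws satisfy $|d(x,y)-D(\pi_x,\pi_y)|\le\varepsilon$.

Fix petals with all three properties. Together with $Y$ they form a $(t,L)$-sunflower. By (2), it has a transversal $Z$ with $D(Z/t)\ge(\alpha-\varepsilon)D(u)-26\varepsilon$.

Put $Z_0=Z\cap Y$ and $\sigma=\frac1t\sum_{x\in Z\setminus Y}\pi_x$. Replacing each $x\in Z\setminus Y$ by $\pi_x$ lowers each distance by at most $\varepsilon$. So
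$$D(Z_0/t+\sigma)\ge(\alpha-\varepsilon)D(u)-27\varepsilon.\tag3$$
Every entry of $\sigma$ is at most $J'/(\zeta|R|)\le1/k$.

In the remaining case $|Y|=t$, take $Z_0=Y$ and $\sigma=0$. Then (3) follows directly from Lemma 8(b).

**Spreading the core.** In every cell $E\subseteq V$, spread the mass $\min\{|Z_0\cap E|/t,\ |E|/\kappa\}$ uniformly. The resulting vector $\lambda\le u$ is supported on $V$. The set $Z_0$ lies in a typical set and has at most $\eta t$ items outside $V$. Hence $\|[\lambda]-[Z_0/t]\|_1\le2\eta$.

By Lemma 8(b), replacing $Z_0/t$ by $\lambda$ in (3) costs at most $16\varepsilon$. The vectors $\lambda$ and $\sigma$ have disjoint supports, and $\kappa^2D(u)=Div(O)\le k^2$. Thus $\rho=\kappa(\lambda+\sigma)$ is adequate.

**Post-processing.** If $|U|\le k$, output $U$. Otherwise apply Lemma 5 to $U$, with $a=1$, and try all $|U|^2$ candidates for the ball $I$. We use the additive approximation scheme for dense instances [4, 14]. For fixed $\xi>0$ and weights in $[0,1]$ on the pairs of a $w$-element set, it finds in polynomial time a subset of prescribed size whose weight is within $\xi w^2$ of the maximum. Since $|U|\le Ck$, the choice $\xi=\eta/C^2$ gives a $(1-O(\varepsilon))$-approximation of $\mathrm{OPT}(U)$. ∎

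## 3 A PROTOCOL FOR ARBITRARY METRIC SPACES

Without tameness, a petal that works with a sample of $V$ may fail with $V$ itself. Interaction lets the machines test their petals against everything found so far.

In this section $t=\lceil1/\varepsilon\rceil$. Let $w$ be a weight function on $t$-sets, and let $Y\subseteq T$ with $|Y|\le t$. An *extension* of $Y$ in $T$ is a $t$-set $H$ with $Y\subseteq H\subseteq T$. Let $\mathrm{val}^a_T(Y;w)$ be the largest $\tau$ for which there is a list of $a$ extensions of weight at least $\tau$ that are pairwise disjoint outside $Y$. It is $-\infty$ if no such list exists, and it is $w(Y)$ if $|Y|=t$.

Choose $t'\ge tk/\varepsilon$ and $L$ with $\alpha_{t',L}\ge\alpha-\varepsilon$. Let $a_0=L+k$. Given $a_i$, choose $b_i\ge a_i$ with
$$\Pr[\mathrm{Bin}(b_i,m^{-t})<a_i]\le\varepsilon/(m4^k),$$
and put $c_{i+1}=b_i+k$ and $a_{i+1}=tc_{i+1}+1$. A set $Y\subseteq T$ of size $i\in\{1,\dots,t\}$ is *critical* for $w$ if
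$$\mathrm{val}_T^{a_i}(Y;w)>\mathrm{val}_T^{c_i}(Y';w)\quad\text{for all }Y'\subsetneq Y.$$

**Algorithm 3** Algorithm Interactive Sunflower

1. Every machine writes the output of Diameter.
2. Repeat the following $\lceil2t/\eta^2\rceil+1$ times. For every subset $W$ of the board and every integer $0\le j\le k$, put $w_{W,j}(H)=D(W+\frac jtH)$. For each of these weight functions, every machine $T$ writes all its critical sets. It also writes $a_0$ disjoint $t$-sets attaining $\mathrm{val}_T^{a_0}(\emptyset;w_{W,j})$, if they exist.
3. Output an optimal subset of the board.

**Theorem 9.** *For every $\varepsilon>0$ there is $C$ such that, for every family $\mathcal X$ and all $k\ge Cm$, Algorithm 3 with suitable parameters is $(\alpha-\varepsilon)$-approximate. It takes $O(\varepsilon^{-5})$ rounds. The number of items written is bounded in terms of $\mathcal X$, $\varepsilon$ and $k$ alone.*

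*Proof.* **Communication.** Suppose that $c_i$ critical sets of size $i$ have a common pairwise intersection $Y'$. Let $\tau$ be the smallest of their values $\mathrm{val}^{a_i}_T$. Since $a_i>tc_i$, we can greedily extend them to $t$-sets of weight at least $\tau$ that are disjoint outside $Y'$. This contradicts the criticality of the set attaining $\tau$. By the sunflower lemma, each weight function has at most $i!\,c_i^i$ critical sets of size $i$ on a machine. Induction on the rounds bounds the size of the board.

**A deterministic sequence.** For $V\subseteq O$, write $j=|O\setminus V|$, $w_V=w_{V,j}$ and $G_V(Y)=\mathrm{val}_I^{b_{|Y|}}(Y;w_V)$. Put $\xi=\varepsilon k^2/t$. Starting from $V=\emptyset$, we enlarge $V$ until
$$j\le\eta\kappa\qquad\text{or}\qquad G_V(\emptyset)\ge Div(O)-3\varepsilon k^2.\tag4$$

Suppose that (4) fails. A random $t$-set $S\subseteq O\setminus V$ satisfies $\mathbb E\,w_V(S)\ge(1-1/t)Div(O)$ and $0\le w_V(S)\le\Delta k^2$. So with probability at least $\eta$ it is *heavy*, meaning that $w_V(S)\ge Div(O)-2\varepsilon k^2$.

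For heavy $S$, choose $Y(S)\subseteq S$ maximizing $G_V(Y)-\xi|Y|$. Comparison with $Y=S$ gives $G_V(Y(S))\ge Div(O)-3\varepsilon k^2$, so $Y(S)\ne\emptyset$. Also,
$$G_V(Y(S))-\xi\ge G_V(Y')\quad\text{for all }Y'\subsetneq Y(S).\tag5$$
Add to $V$ every $x\in O\setminus V$ for which
$$\Pr[S\text{ is heavy and }x\in Y(S)\mid x\in S]\ge\eta/(2t).$$
The average of this probability over $x$ is at least $\eta/t$. Hence at least $\eta j/(2t)\ge\eta^2\kappa/(2t)$ items are added, and (4) is reached within $2t/\eta^2$ steps. This sequence does not depend on the partition.

**The board follows the sequence.** Call an added item $x$ *lucky* if its machine contains a heavy set $S$, for the step that added $x$, with $x\in Y(S)$.

Fix an integer $\ell$ and let $k/m\to\infty$. With probability $1-o(1)$, the machine of $x$ has at least $\ell(t-1)$ other items of $O\setminus V$. Choose $\ell$ random disjoint $(t-1)$-sets among them. Their joint distribution is within $o(1)$, in total variation, of that of independent uniform $(t-1)$-subsets of $O\setminus(V\cup\{x\})$. So $x$ is unlucky with probability at most $(1-\eta/2t)^\ell+o(1)$.

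For large $C$ this probability is at most $\varepsilon\eta/(2t)$. Thus, with probability at least $1-\varepsilon$, fewer than $\eta k/(2t)$ items are unlucky in total.

For all $V,Y\subseteq O$ with $G_V(Y)$ finite, fix $b_{|Y|}$ extensions $H$ attaining it. By the choice of $b_i$, with probability at least $1-\varepsilon$, every machine contains $H\setminus Y$ for at least $a_{|Y|}$ members of every such list. Assume that both events hold.

Suppose that the board contains the lucky part $W$ of the current $V$. On subsets of $I$ we have $w_V-\xi<w_{W,j}\le w_V$. Let $S$ be a heavy set on a machine $T$, and put $Y=Y(S)$ and $i=|Y|$. For $Y'\subsetneq Y$, (5) gives
$$\mathrm{val}_T^{a_i}(Y;w_{W,j})>G_V(Y)-\xi\ge G_V(Y')\ge\mathrm{val}_T^{c_i}(Y';w_{W,j}).$$
The last inequality holds because at most $k$ of the $c_i$ extensions meet $F$. Hence $Y$ is critical and is written. By induction, the board receives all lucky items of the final $V$.

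**An adequate vector.** If $j\le\eta\kappa$, then $V$ itself is adequate. Otherwise, the next round writes $L+k$ disjoint $t$-sets $H$ with $w_V(H)\ge Div(O)-4\varepsilon k^2$. Keep $L$ of them that avoid $F\cup O$.

Let $v=\lfloor t'/(t\kappa)\rfloor$. Form a core from $vt$ copies of each item of $V$. From each $H$, form a petal with $vj$ copies of each item, padded with further copies so that core and petal have $t'$ items in total. Their union has diversity at least $(vt)^2w_V(H)$.

Take a transversal given by $\alpha_{t',L}$. Give each of its items the weight $\kappa/t'$, and merge the copies of each item. The resulting vector has mass $\kappa$ and entries at most $1$. Since $vt\kappa/t'\ge1-\varepsilon$, it is adequate. Lemma 6 completes the proof. ∎

## 4 HARDNESS RESULTS

The lower bound hides one complete petal of a sunflower among many incomplete ones.

**Theorem 10.** *For every family $\mathcal X$ and $\varepsilon>0$ there is $C$ with the following property. For all $k,m\ge C$ and $n\ge Ck^2$, there is a universe of at most $n$ items in a space of $\mathcal X$ such that any protocol that is $(\alpha+\varepsilon)$-approximate on its subsets writes, in the worst case, at least*
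$$\frac{n}{C\,k\,m^2\,e^{Ck/m}}$$
*bits. This holds even if all machines know the universe and its distances.*

A subset of size $o(n)$ can be encoded in $o(n)$ bits. So for fixed large $k$ and $m$, no core-set of size $o(n)$ attains $\alpha+\varepsilon$.

Number the items of a petal as $H[1],H[2],\dots$. A sequence of petals is *$\xi$-homogeneous* if, for all positions $a,b$ and core items $y$, each of the quantities
$$d(H_i[a],y),\qquad d(H_i[a],H_i[b]),\qquad d(H_i[a],H_j[b])\quad(i<j)$$
varies by at most $\xi$ over the choices of $i$ and $j$.

**Lemma 11.** *For all $t,\ell,\xi$ there is $L'$ with the following property. If all transversals of a $(t,L')$-sunflower have diversity at most $1$, then all its distances are at most $1$, and it has a $\xi$-homogeneous sequence of $\ell$ petals. If $d$ is a sum of a fixed number of metrics, this can be arranged for all summands at once.*

*Proof.* Two items that are not in a common petal lie in a common transversal, so their distance is at most $1/2$. The triangle inequality bounds the other distances by $1$. Color each pair $i<j$ by the distances within $Y\cup H_i\cup H_j$, in each summand, rounded down to multiples of $\xi$. Apply Ramsey's theorem. ∎

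*Proof of Theorem 10.* We may assume $\alpha+\varepsilon\le1$. Take $k,m\ge3/\varepsilon^3$, with $k$ large enough that $\alpha_k<\alpha+\varepsilon$. Let $L=\lfloor n/k\rfloor$, which is at least $k/\varepsilon$ for large $C$.

**The universe.** There are $(k,L')$-sunflowers, with $L'$ arbitrarily large, in which $\min_jDiv(Y\cup H_j)=1$ in suitable units and every transversal has diversity below $\alpha+\varepsilon$. Extract an $(\varepsilon/k^2)$-homogeneous sequence of $k(L+k)$ petals, and cut it into runs of $k$ consecutive petals. The universe consists of $Y$ and the first petals $H_1,\dots,H_L$ of the first $L$ runs. We claim that every subset $S$ of the universe satisfies
$$|S|\le k\ \text{ and }\ |S\cap H_j|\le3\varepsilon k\text{ for all }j\quad\Longrightarrow\quad Div(S)\le\alpha+O(\varepsilon).\tag6$$

Pad $S$ to size $k$ with single items from the unused runs. Move each item in position $a$ of a petal to position $a$ of the $a$-th petal of its run. This produces a transversal. By homogeneity, the pairs of $S$ that are not in a common petal therefore contribute at most $\alpha+2\varepsilon$. For $A=S\cap H_j$, the triangle inequality gives
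$$D(A)\le\frac{2|A|}{|S\setminus A|}D(A,S\setminus A)\le12\varepsilon D(A,S\setminus A).$$
Summing over $j$ proves (6).

**The inputs.** Independently for each $j$, allocate $H_j$ at random to the machines, obtaining $z^j=(z^j_1,\dots,z^j_m)$. Independently of this, form $A_j\subseteq H_j$ by keeping each item with probability $\varepsilon$, conditioned on $|A_j|\le3\varepsilon k$. Put $x_i^j=z_i^j\cap A_j$.

The *null* input consists of a randomly allocated $Y$ and all the $x^j$. The *$j$-planted* input replaces $x^j$ by $z^j$. Given its set of items, a planted input is partitioned uniformly, and its optimum is at least $1$. By (6), it suffices to show that a short protocol rarely outputs an item of $H_j$ on the $j$-planted input.

**Information about one petal.** Suppose that the transcript $\Pi$ has at most $b$ bits. For each $j$, choose a uniform machine $i_j$ and let $\Theta_j=(z^j,i_j,x^j_{-i_j})$, where the subscript $-i$ omits coordinate $i$. Let $\Theta$ consist of all the $\Theta_j$, the public coins and the allocation of $Y$. Under the null input, the $x^j$ are independent given $\Theta$. Hence the mutual informations $\mathcal I_j=\mathcal I(x^j;\Pi\mid\Theta)$, measured in nats, sum to at most $b$.

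Fix $j$ and drop the superscript. Let $\omega$ be $\Theta$ without $\Theta_j$. Let $P_x$ be the distribution of $\Pi$ given $\omega$ when petal $j$ contributes $x$. Given $\omega$, the other inputs of the machines are independent. So $P_x(\tau)$ is a product of $m$ factors, the $i$-th of which depends on $x$ only through $x_i$.

Let $x^{(i)}$ be $x$ with $x_i$ replaced by $z_i$. On the support of $P_x$ we get $P_z/P_x=\prod_iP_{x^{(i)}}/P_x$. Since $(1-\prod r_i)_+\le\sum(1-r_i)_+$ for $r_i\ge0$, the total variation distances satisfy
$$\mathrm{TV}(P_z,P_x)\le\sum_i\mathrm{TV}(P_{x^{(i)}},P_x).\tag7$$

Let $\bar P_i$ be the average of $P_x$ given $(\omega,z,x_{-i})$. Let $K_i$ be the corresponding average of $\mathrm{KL}(P_x\|\bar P_i)$. Then $\sum_i\mathbb EK_i=m\mathcal I_j$.

Let $\mathcal G$ be the event that $|A_j|\le2\varepsilon k$ and all $|z_i|\le\varepsilon k$. Second moments give
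$$\Pr[\neg\mathcal G]\le\frac1{\varepsilon k}+\frac{1/k+1/m}{\varepsilon^2}\le\varepsilon.$$
On $\mathcal G$, the input $x^{(i)}$ has at most $3\varepsilon k$ items. Its conditional probability given $(z,x_{-i})$ is therefore at least $\varepsilon^{|z_i|}$, and so $\mathrm{KL}(P_{x^{(i)}}\|\bar P_i)\le\varepsilon^{-|z_i|}K_i$.

We have $\mathbb E\,\varepsilon^{-|z_i|}\le\Lambda:=e^{k/(\varepsilon m)}$. Compare both $P_{x^{(i)}}$ and $P_x$ with $\bar P_i$. The Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb E[\mathbf 1_{\mathcal G}\mathrm{TV}(P_{x^{(i)}},P_x)]\le\sqrt{2\Lambda\,\mathbb EK_i}.$$
By (7), $\mathbb E\,\mathrm{TV}(P_z,P_x)\le\varepsilon+m\sqrt{2\Lambda\mathcal I_j}$.

**Conclusion.** On the null input, the output meets at most $k$ petals. So for uniform $j$, the output on the $j$-planted input meets $H_j$ with probability at most
$$k/L+\varepsilon+m\sqrt{2\Lambda b/L}.$$
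If $b\le\varepsilon^2L/(2\Lambda m^2)$, this is at most $3\varepsilon$. By (6), the expected ratio is then at most $\alpha+O(\varepsilon)$ on some planted input. ∎

## 5 COMPUTING THE THRESHOLD

A metric has *negative type* if $D(\mu)+D(\nu)\le2D(\mu,\nu)$ whenever $\mu$ and $\nu$ have equal mass. By Schoenberg [22], this is equivalent to $\sqrt d$ embedding in Hilbert space, and it holds in $\ell_p$ for $1\le p\le2$.

A *$\xi$-ladder* is a sequence of pairs $(z_i,x_i)$ such that, for some $r>0$, we have $d(z_i,x_j)\le r$ for $j<i$ and $d(z_i,x_i)>(1+\xi)r$. A family has *bounded scatter dimension* if its $\xi$-ladders have bounded length for each $\xi>0$. This holds for bounded doubling dimension [1] and for weighted graphs excluding a fixed minor [7, Theorem 1.2].

**Theorem 12.** *(a) Every family has $\alpha\ge1/2$, with equality for the family of all metrics.*

*(b) Suppose that each distance in $\mathcal X$ is a sum of a fixed number of metrics, each of negative type or from a fixed family of bounded scatter dimension. Then $\mathcal X$ is tame and $\alpha=1$.*

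*(c) For $2<p<\infty$, the space $\ell_p$ is tame and $\alpha=2^{2/p-1}$.*

We need two lemmas.

**Lemma 13.** *Suppose that a $(t,L)$-sunflower has petals of size $h$, and that $h$ of them satisfy*
$$2D(H_i,H_j)\ge\theta\,(D(H_i)+D(H_j))-\beta\qquad(i\ne j),$$
*where $2/t\le\theta\le1$ and $\beta\ge0$. Then some transversal has diversity at least $(\theta-2/t)\min_jDiv(Y\cup H_j)-\beta$.*

*Proof.* Take $Y$ and one random item from each of the $h$ petals. The expected diversity is at least the average over $j$ of
$$D(Y)+2D(Y,H_j)+\theta(1-1/h)D(H_j)-\beta.$$
Averaging the triangle inequality over a third item of $Y\cup H_j$ gives $D(H_j)/h\le2\,Div(Y\cup H_j)/t$. The claim follows. ∎

Naor and Oleszkiewicz [21, Theorem 1.2] prove that, for $p\ge2$ and independent random vectors $X,Z$ in $L_p$ with independent copies $X',Z'$,
$$\mathbb E\|X-X'\|^p+\mathbb E\|Z-Z'\|^p\le2^{p-1}\,\mathbb E\|X-Z\|^p.\tag8$$
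We need the first-moment version. It is a case of their Conjecture 1.3, so we include a derivation from (8).

**Lemma 14.** *If $p\ge2$ and $H,H'$ are disjoint sets of items in $\ell_p$ of equal size, then $D(H)+D(H')\le2^{2-2/p}D(H,H')$.*

*Proof.* Define a matrix $\psi$ on $H\cup H'$ by $\psi=d^p$ within each set and $\psi=2^{p-2}d^p$ between the sets. Call a vector *admissible* if it is nonnegative on $H$ and nonpositive on $H'$. By (8), $v^\top\psi v\le0$ for every admissible $v$ with sum zero. Let $R(\tau)$ have entries $1/(\tau+\psi_{xy})$. We claim that $v^\top R(\tau)v\ge0$ for all admissible $v$ and all $\tau>0$.

An admissible unit vector with sum $a$ is within distance $|a|$ of an admissible vector with sum zero. Hence $v^\top\psi v\le K|a|$ for a constant $K$. As $\tau\to\infty$, uniformly in $v$,
$$v^\top R(\tau)v\ge a^2/\tau-K|a|/\tau^2-O(\tau^{-3})\ge-O(\tau^{-3}).$$
Fix $\tau_1>0$ and $0<\gamma<\tau_1^{3/2}/2$. Put $\lambda(\tau)=\gamma\tau^{-5/2}$ and $f_v(\tau)=v^\top R(\tau)v+\lambda(\tau)$. For large $\tau$, $f_v(\tau)$ is positive for all admissible unit vectors $v$.

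Suppose that some $f_v$ vanishes on $[\tau_1,\infty)$. Take the largest $\tau$ at which this happens, and a corresponding $v$. The quadratic form $R+\lambda\,\mathrm{Id}$ is nonnegative on admissible vectors and vanishes at $v$. Perturbing $v$ within its support shows that the principal submatrix on that support is positive semidefinite.

By the Schur product theorem, the entrywise square of this submatrix is also positive semidefinite. Since $R$ has diagonal $1/\tau$, that square is the restriction of $R\circ R+(2\lambda/\tau+\lambda^2)\mathrm{Id}$. Therefore
$$f_v'(\tau)=-v^\top(R\circ R)v-\frac{5\lambda}{2\tau}\le\lambda\Big(\lambda-\frac1{2\tau}\Big)<0.$$
This contradicts the positivity of $f_v$ to the right of $\tau$. Letting $\gamma\to0$ proves the claim, since $\tau_1$ was arbitrary.

Finally, $a^{1/p}=c_p\int_0^\infty(\frac1\tau-\frac1{\tau+a})\tau^{1/p}\,d\tau$ for all $a\ge0$, with $c_p>0$. Apply this identity to the entries of $\psi$, and take $v=H-H'$. The claim yields $\sum_{x,y}v_xv_y\psi_{xy}^{1/p}\le0$, which is the lemma. ∎

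*Proof of Theorem 12.* **Tameness.** Let $B$ have diameter at most $\Delta$. Items $x_1,\dots,x_\ell\in B$ are *$\gamma$-shattered* if there are levels $r_i$ with the following property. For every set of indices, some $z\in B$ has $d(z,x_i)\ge r_i+\gamma\Delta$ on that set and $d(z,x_i)\le r_i$ off it. The largest such $\ell$ is the *fat-shattering dimension* $\mathrm{fat}(\gamma)$.

By Mendelson and Vershynin [19], for every distribution $\pi$, the functions $d(z,\cdot)/\Delta$ have an $L_2(\pi)$ cover of radius $\eta$ and size at most $(2/\eta)^{K\,\mathrm{fat}(c\eta)}$, where $K,c>0$ are absolute constants. Thus a family is tame if $\mathrm{fat}(\gamma)$ is bounded for each $\gamma>0$.

Suppose instead that it is unbounded for some $\gamma$. Passing to items with nearly equal levels gives arbitrarily long sequences, each with a level $0<r\le\Delta$, such that
$$d(z_i,x_j)\le r\quad(j<i),\qquad d(z_i,x_j)\ge r+\gamma\Delta/2\quad(j\ge i).$$
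These are $(\gamma/3)$-ladders, which is impossible under bounded scatter dimension.

In $L_p$, scale and translate the sequences into the unit ball. An ultraproduct of $L_p$ spaces is an $L_p$ space, so we obtain infinite bounded sequences with the same gap. This contradicts the Krivine–Maurey stability theorem [17]: for $1\le p<\infty$, the two iterated ultrafilter limits of $\|z_i-x_j\|$ agree. For negative type, apply this argument to $\sqrt d$ in Hilbert space. Tameness passes to sums by taking common refinements of the partitions.

**Values.** (a) The triangle inequality gives $D(H_i)\le2D(H_i,H_j)$, so Lemma 13 applies with $\theta=1/2$ and $\beta=0$. For equality, take an empty core, distance $2$ within petals and distance $1$ between them.

(b) Consider a sunflower with many petals, normalized so that $\min_jDiv(Y\cup H_j)=1$. We may assume that all transversals have diversity at most $1$. Lemma 11 gives a $\xi$-homogeneous sequence longer than both $t$ and the bounds on $\xi$-ladders.

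Consider a summand of bounded scatter dimension and two positions $a,b$. Let $c=\max_{j<i}d(H_j[a],H_i[b])\le1$. Some $i$ has $d(H_i[a],H_i[b])\le c+3\xi$, since otherwise we have a $\xi$-ladder with $r=c+\xi$. By homogeneity, the hypothesis of Lemma 13 holds for this summand with $\theta=1$ and $\beta=10\xi t^2$.

For a summand of negative type it holds with $\theta=1$ and $\beta=0$. Adding the summands and letting $\xi\to0$ gives $\alpha_t\ge1-2/t$.

(c) Lemmas 13 and 14 give $\alpha\ge2^{2/p-1}$. For the converse, take an empty core. Let each petal consist of $t$ rows of a Hadamard matrix of order $w\ge t$, and place different petals on disjoint coordinates. Distances are $(2^{p-1}w)^{1/p}$ within petals and $(2w)^{1/p}$ between them. The second divided by the first is $2^{2/p-1}$. ∎

We end by showing that Theorem 4 does not extend to all families.

**Proposition 15.** *There is a family with $\alpha=1$ on which every randomized composable core-set of size bounded in terms of $k$ and $m$ has factor at most $5/7+o(1)$, as $k,m\to\infty$ with $k$ even.*

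*Proof.* Consider all spaces with red and blue points in which distinct red points are at distance $2$, distinct blue points are at distance $1$, and red–blue distances lie in $\{1,2\}$.

Take a sunflower with many petals. If $t$ petals supply red items at distinct locations, these items form a transversal of maximum possible diversity. Otherwise, outside fewer than $t$ petals, the red petal items occupy fewer than $t$ locations. Many petals then have the same multiset of red locations. The blue metric has negative type, so these petals satisfy Lemma 13 with $\theta=1$ and $\beta=0$. Hence $\alpha=1$.

Now take $w$ red points. For every set $A$ of $k/2$ of them, create $k/2$ blue points at distance $2$ from $A$ and distance $1$ from the other red points. The input consists of all blue points and a uniformly random set $A^*$ of $k/2$ red points. Its optimum is at least $7k^2/4-O(k)$.

Machine $i$ sees only $A^*\cap T_i$ and reports a bounded number of items. As $w\to\infty$, with probability tending to $1$, no machine $i$ reports a blue item at distance $2$ from an item of $A^*\setminus T_i$. Any $k$ reported items then have diversity at most
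$$k^2+k^2/4+2k\max_i|A^*\cap T_i|.$$
The expected maximum is at most $\sqrt{k+k^2/m}=o(k)$, which gives the bound $5/7+o(1)$. ∎

## REFERENCES

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*, 2023.

[2] S. Abbasi Zadeh, M. Ghadiri, V. Mirrokni, and M. Zadimoghaddam. Scalable feature selection via distributed diversity maximization. In *AAAI*, 2017.

[3] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[4] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

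[6] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: distributed submodular maximization on massive datasets. In *ICML*, 2015.

[7] R. Bourneuf and M. Pilipczuk. Bounding ε-scatter dimension via metric sparsity. arXiv:2410.10191, 2024.

[8] M. Ceccarello, A. Pietracaprina, G. Pucci, and E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB*, 2017.

[9] A. Cevallos, F. Eisenbrand, and S. Morell. Diversity maximization in doubling metrics. In *ISAAC*, 2018.

[10] A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. In *SoCG*, 2016.

[11] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[12] A. Epasto, V. Mirrokni, and M. Zadimoghaddam. Brief announcement: scalable diversity maximization via small-size composable core-sets. In *SPAA*, 2019.

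[13] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

[14] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[15] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[16] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

[17] J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel J. Math.*, 1981.

[18] L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.

[19] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

[20] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

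[21] A. Naor and K. Oleszkiewicz. Moments of the distance between independent random vectors. arXiv:1905.01274, 2019.

[22] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
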